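# Differentially Private Deep Networks at the Rates of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-bounded linear predictors can be learned under $(\epsilon,\delta)$-differential privacy at rates that do not depend on the dimension. We show that deep networks can be learned at the same rates. Consider all networks, of any depth, width and input dimension, with 1-Lipschitz activations and with weight matrices whose Frobenius norms have product at most $B$. For convex Lipschitz losses and $\epsilon\le 1$, their minimax excess population risk is $\tilde\Theta(B/\sqrt{n\epsilon})$. The best width-independent bound previously known had order $(n\epsilon)^{-1/3}$, grew with the depth, and required public data. For the squared loss and $B=1$, the rate is $\tilde\Theta(n^{-1/2}+(n\epsilon)^{-2/3})$ when the model is well specified, again as for linear predictors. Without that assumption it is $\tilde\Theta(1/\sqrt{n\epsilon})$, so a single hidden layer makes private agnostic regression strictly harder than linear regression. The upper bounds come from a private counterpart of Dudley's chaining bound, which applies to any class with short data-oblivious sketches. Our algorithms are improper and are not computationally efficient.

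## 1 Introduction

Under differential privacy (DP), a bound on the norm of a linear predictor can replace its dimension in the sample complexity. Many models trained under DP are neural networks, however, and the usual analysis of noisy gradient methods pays for every parameter. Without privacy, weight norms can replace the parameter count for networks as well.

This work asks whether they can still do so under privacy, and at what rate. We answer both questions, up to logarithmic factors, for the two families of losses that have been studied for linear predictors.

### 1.1 Related Work

Dimension-independent private rates for generalized linear models (GLMs) go back to [JT14, SSTT21]. Our starting point is the work of Arora, Bassily, Guzmán, Menart and Ullah [ABG+22]. For unit norm bounds and $\epsilon\le1$, they obtain the optimal high-dimensional rates: $1/\sqrt{n\epsilon}$ for Lipschitz losses, and $n^{-1/2}+(n\epsilon)^{-2/3}$ for smooth non-negative losses. One of their methods applies a Johnson–Lindenstrauss (JL) transform and then solves a low-dimensional convex problem. For $\ell_1$-bounded predictors, [BGM21] obtain $\tilde O(1/\sqrt{n\epsilon})$ by combining smoothing with the private Frank–Wolfe method of [TTZ15].

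Less is known for networks. The margin bounds of [BMS22] are free of the input dimension but not of the network size. The paper [SWX+23] treats well-specified shallow models and analyzes DP-SGD on wide networks. The closest result is due to Ullah et al. [UMB+24]. Given *public unlabeled data*, they learn depth-$M$ networks with homogeneous activations at rate
$$\tilde O\Big(\sqrt{M}B/\sqrt n+\big(MB^2/(n\epsilon)\big)^{1/3}\Big).$$
Their learner is proper, satisfies pure DP, and allows non-convex losses. Ours has none of these three properties.

Non-private norm-based bounds for networks appear in [NTS15, BFT17, GRS18, Sel23], and for general Lipschitz activations in [MS23, arX26]. For Frobenius norms, [GRS18] prove a bound of order $B\sqrt{M/n}$ and a depth-independent bound with a slower rate.

### 1.2 Our Contributions

| Loss | Linear predictors [ABG+22] | Networks: upper bound | Networks: lower bound |
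|---|---|---|---|
| Convex, Lipschitz | $\frac1{\sqrt{n\epsilon}}$ | $\frac1{\sqrt{n\epsilon}}$ (Thm. 2a) | Tight (Prop. 1) |
| Squared, well specified | $\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}$ | $\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}$ (Thm. 2b) | Tight (Prop. 1) |
| Squared, agnostic | $\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}$ | $\frac1{\sqrt{n\epsilon}}$ (Thm. 2a) | Tight (Thm. 4) |

*Table 1. Minimax excess risk in high dimension, up to logarithmic factors. Norm bounds are constants, $1/n\le\epsilon\le1$, and $\delta=n^{-2}$. For the last linear entry, note that the output perturbation analysis of [ABG+22] applies to any comparator in the norm ball.*

**Optimal rates for deep networks.** Our main result, Theorem 2, is that both dimension-independent rates of [ABG+22] hold for deep networks, with the norm of the predictor replaced by the product of the Frobenius norms. Depth, width and input dimension do not appear, even inside logarithms. The learner uses no public data and need not know the architecture or the activations.

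**A separation for agnostic regression.** For linear predictors and the squared loss, privacy is essentially free once $\epsilon\ge n^{-1/4}$. Theorem 4 shows that this fails for one hidden ReLU layer. At $\epsilon=n^{-1/4}$, the agnostic rate is $n^{-3/8}$ rather than $n^{-1/2}$.

**Private chaining.** Theorem 1 converts short randomized descriptions of a class, one at each accuracy, into a private learner. Descriptions of size $\tilde O(s^{-2})$ at accuracy $s$ give the rate $(n\epsilon)^{-1/2}$. Selecting a single description with the exponential mechanism gives only $(n\epsilon)^{-1/3}$.

**Other norm constraints.** The same theorem gives a private version of the spectrally normalized bound of [BFT17]. It also matches the lower bound of [ABG+22] for $\ell_p$-bounded GLMs with $p>2$ in high dimension.

### 1.3 Techniques

**Upper bounds.** We treat the JL transform as one example of a *sketch*: a short randomized description of a function that is accurate at each fixed input. The notion is close to probabilistic representations [BNS13], one-way communication protocols [FX15], and approximate description length [DG19].

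We write the target as a telescoping sum of $J$ increments. The $j$-th increment has amplitude about $2^{-j}$ and description size about $4^j$. We then run $4^J$ steps of private Frank–Wolfe. Each step updates one random level, as in randomized multilevel Monte Carlo [Gil08, RG15]. Level $j$ is visited about $4^{J-j}$ times, with privacy parameter about $\epsilon2^{j-J}$ per visit. Every level therefore uses the same share of the privacy budget and contributes the same error, about $2^J/(n\epsilon)$. Balancing this against $2^{-J}$ gives the Lipschitz rate.

Sketching a network in size $\tilde O(s^{-2})$ takes two further ideas. First, we sample neurons at several accuracies and let all neurons of the next layer share these samples. Sharing keeps the size polynomial in the depth. Second, a matrix of unit Frobenius norm contracts all directions but one. As a result, a small decision tree can replace all but the first $O(\log(1/s))$ layers. The use of nearly rank-one layers to remove depth originates in [GRS18].

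**Lower bounds.** The separation uses labels that are parities of $O(\log n)$ hidden signs. A ReLU network computes such a parity with amplitude $\tilde\Omega(1/\sqrt{n\epsilon})$. A private learner can obtain only a small constant advantage on each sign, and the parity makes this advantage negligible. The proof uses a max-information argument in the spirit of [RRST16].

## 2 Preliminaries

**Risk minimization.** A dataset $S=((x_i,y_i))_{i\le n}$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For losses $\phi_y:\mathbb R\to\mathbb R$, put
$$L(f)=\mathbb E\,\phi_y(f(x)),\qquad \hat L(f)=\frac1n\sum_i\phi_{y_i}(f(x_i)).$$
We assume that $\phi_y(0)$ is integrable. The excess risk of a predictor $\hat f$ relative to a class $\mathcal F$ is $\mathcal E(\hat f)=L(\hat f)-\inf_{f\in\mathcal F}L(f)$. The predictor need not belong to $\mathcal F$. For differentiable convex losses, the problem is *well specified* if some $f^*\in\mathcal F$ satisfies $\mathbb E[\phi_y'(f^*(x))\mid x]=0$ almost surely.

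We write $\operatorname{clip}$ for projection onto $[-1,1]$. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$ only.

**Neural networks.** Let $\mathcal X$ be the Euclidean ball of radius $\|\mathcal X\|$ in $\mathbb R^d$. A network of depth $M$ computes
$$h_0(x)=x,\qquad h_l(x)=\sigma_l(W_lh_{l-1}(x)),\qquad f=h_M\in\mathbb R,\tag{1}$$
where $\sigma_l$ applies a 1-Lipschitz function $\sigma_{l,i}$ to coordinate $i$. These functions may differ between neurons, so arbitrary biases are included. The class $\mathcal N_B$ consists of all such $f$, of every depth and width, with
$$\textstyle\prod_l\|W_l\|_F\le B\qquad\text{and}\qquad|f(0)|\le B\|\mathcal X\|.$$
Its members are bounded by $2B\|\mathcal X\|$. It contains every linear predictor of norm at most $B$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ that differ in one example. We use three standard facts.

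* *Exponential mechanism* [MT07]. If a score $q$ has sensitivity $\Delta$, then sampling from the density proportional to $e^{-\epsilon q/(2\Delta)}$, relative to a fixed measure, is $(\epsilon,0)$-DP.
* *Composition* [BS16]. An adaptive composition of $(\epsilon_t,0)$-DP mechanisms with fixed parameters and $\sum_t\epsilon_t^2\le2\rho$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
* *Group privacy.* For datasets that differ in $m$ examples, the DP inequality holds with parameters $(m\epsilon,\,me^{m\epsilon}\delta)$.

**Sketches.** Random functions are always jointly measurable in their randomness and their argument.

**Definition 1.** A class $\mathcal F$ has an *$(s,\beta)$-sketch of size $m$* if there is a distribution $\pi$ over functions, called the prior, with the following property. For every $f\in\mathcal F$ there is a distribution $\rho$ such that
$$\mathrm{KL}(\rho\|\pi)\le m\qquad\text{and}\qquad\mathbb P_{g\sim\rho}\big[|g(x)-f(x)|>s\big]\le\beta\quad\text{for every }x\in\mathcal X.$$

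**Lemma 1.**

1. If a function is computed by a fixed rule from independent sketches, its divergence from the corresponding prior is at most the sum of their sizes.
2. An $(s,1/4)$-sketch of size $m$ yields an $(s,\beta)$-sketch of size $\lceil8\ln(1/\beta)\rceil m$.
3. Suppose $g$ is computed by a fixed rule from a random variable whose law does not depend on $f$, and from a word of a fixed prefix-free binary code. If the word has expected length at most $m$, then the law of $g$ has divergence at most $m$ from a fixed prior.

## 3 Private Chaining

Throughout this section, $\mathcal F$ is a class of functions $\mathcal X\to[-1,1]$, $J\ge1$ is an integer, and $\Lambda\ge1$.

**Assumption 1.** For each $j\in[J]$, the class $\mathcal F$ has a $(2^{-j},1/4)$-sketch of size $\Lambda4^j$.

Put $a_j=3\cdot2^{-j}$. For a tuple $\boldsymbol\rho=(\rho_1,\dots,\rho_J)$ of distributions over $[-1,1]$-valued functions, define
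$$F_{\boldsymbol\rho}=\sum_{j=1}^Ja_j\,\mathbb E_{g\sim\rho_j}[g].$$

**Lemma 2.** Under Assumption 1 there are priors $\pi_1,\dots,\pi_J$ over $[-1,1]$-valued functions with the following property. Every $f\in\mathcal F$ has a tuple $\boldsymbol\rho^*$ such that $\|F_{\boldsymbol\rho^*}-f\|_\infty\le2^{1-J}$ and $\mathrm{KL}(\rho_j^*\|\pi_j)=O(J\Lambda4^j)$ for all $j$.

> **Algorithm 1: Chained Frank–Wolfe**
>
> **Input:** dataset $S$, priors $\pi_1,\dots,\pi_J$, differentiable 1-Lipschitz losses $\varphi_y$, parameters $\epsilon,\delta$.
>
> 1. Set $T=4^J$, $\bar\epsilon=\epsilon/\sqrt{108J\ln(1/\delta)}$ and $F_0=0$. For $j\in[J]$, set $\epsilon_j=\bar\epsilon\,2^{j-J}$ and $p_j=4^{-j}/\sum_{i=1}^J4^{-i}$.
> 2. Draw $j_1,\dots,j_T$ i.i.d. from $p$. If $\sum_t\epsilon_{j_t}^2>24J\bar\epsilon^2$, return the zero function.
> 3. For $t=1,\dots,T$:
>    * Define $q_t(g)=\frac1n\sum_i\varphi_{y_i}'(F_{t-1}(x_i))\,g(x_i)$.
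>    * Draw $g_t\sim\rho_{t,j_t}$, where $d\rho_{t,j}\propto\exp(-n\epsilon_jq_t/4)\,d\pi_j$.
>    * Set $U_t=(a_{j_t}/p_{j_t})\,g_t$ and $F_t=(1-\frac1t)F_{t-1}+\frac1tU_t$.
>
> **Output:** $F_T$.

**Theorem 1.** Let Assumption 1 hold, let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put
$$\Gamma=\frac{J^{5/2}\,\Lambda\,2^J\sqrt{\ln(1/\delta)}}{n\epsilon}.$$
Algorithm 1 is $(\epsilon,\delta)$-DP and has the following guarantees.

**(a)** Suppose each $\phi_y$ is convex and 1-Lipschitz on $[-1,1]$. Run the algorithm on a suitable smoothing of $\phi$ and clip the output. Then $\mathbb E\,\mathcal E(\hat f)=O(J2^{-J}+\Gamma)$.

**(b)** Suppose each $\phi_y$ is convex, 1-Lipschitz and 1-smooth on $\mathbb R$, and the problem is well specified. Run the algorithm with $\varphi=\phi$. Then $\mathbb E\,\mathcal E(\hat f)=O(J^24^{-J}+\sqrt J\,\epsilon\,2^{-J}+\Gamma)$.

**Proof sketch of Theorem 1.** Given the past, $U_t$ is an unbiased estimate of an entropy-regularized Frank–Wolfe direction, with second moment $O(J)$. The Frank–Wolfe recursion bounds the empirical risk *plus* the divergence of the averaged Gibbs distributions from the priors. That divergence term then pays for generalization. The full proof is in Appendix A.

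## 4 Frobenius-Bounded Networks

### 4.1 Upper Bounds

**Theorem 2.** Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $R=2B\|\mathcal X\|$. There are $(\epsilon,\delta)$-DP algorithms with the following excess risk relative to $\mathcal N_B$.

**(a)** If each $\phi_y$ is convex and $G$-Lipschitz on $[-R,R]$, then for every distribution $\mathcal D$,
$$\mathbb E\,\mathcal E(\hat f)=O\Big(\frac{GR\,\log^5(2+n\epsilon)\,\log^{1/4}(1/\delta)}{\sqrt{n\epsilon}}\Big).$$

**(b)** If each $\phi_y$ is convex, $G$-Lipschitz and $H$-smooth on $\mathbb R$, and the problem is well specified, then
$$\mathbb E\,\mathcal E(\hat f)=\tilde O\Big((GR+HR^2)\Big(\frac1{\sqrt n}+\frac1{(n\epsilon)^{2/3}}\Big)\Big).$$
This also holds for the squared loss with labels in $[-R,R]$, with $G=4R$ and $H=2$.

Part (a) covers the hinge, logistic and absolute losses, and the squared loss with bounded labels. Theorem 2 follows from Theorem 1 and the next result.

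**Theorem 3.** For every $s\in(0,1]$, the class $\{f/R:f\in\mathcal N_B\}$ has an $(s,1/4)$-sketch of size $O(s^{-2}\log^6(2/s))$.

**Proof sketch of Theorem 3.** Normalize every layer to unit Frobenius norm. Lemma 5 sketches a linear functional of one of the first $K$ layers, to accuracy $s$, in size $O(K^3s^{-2}\log^3(2/s))$.

Now take a set of inputs whose image at layer $l$ has diameter $D$. Bisect it along the top singular direction of the next matrix. Each half has diameter at most $D/\sqrt2$ at layer $l+1$. After $K\approx2\log_2(1/s)$ bisections we have $O(s^{-2})$ cells, and $f$ is nearly constant on each. We store the resulting tree and sketch its $K$ query functionals. See Appendix B.

### 4.2 Lower Bounds

In this subsection the algorithm may output any function. We state the bounds for unit norms. The Lipschitz bound extends to general $G$, $B$ and $\|\mathcal X\|$ by rescaling.

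Linear predictors already show that both parts of Theorem 2 are tight. The rates in the next proposition are those of [ABG+22, Sha15]. We include a short proof that covers nonlinear outputs.

**Proposition 1.** Let $\epsilon\in[1/n,1]$, $\delta\le\epsilon$ and $d\ge4n$. For every $(\epsilon,\delta)$-DP algorithm, there are distributions with features in $\{e_1,\dots,e_d\}$ on which its expected excess risk is:

1. $\Omega((n\epsilon)^{-1/p})$ for the absolute loss, relative to $\{\langle w,\cdot\rangle:\|w\|_p\le1\}$, for any given $p\ge2$;
2. $\Omega(n^{-1/2}+(n\epsilon)^{-2/3})$ for the squared loss, where $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\langle w,x\rangle$ with $\|w\|_2=1$.

Our main lower bound shows that Theorem 2(b) fails without the well-specified assumption.

**Theorem 4.** There are absolute constants $c,C,n_0>0$ for which the following holds. Let $n\ge n_0$, $\epsilon\in[1/n,1]$, $\delta\le n^{-2}$ and $d\ge Cn\epsilon\log(2n\epsilon)$. For every $(\epsilon,\delta)$-DP algorithm $\mathcal A$, there are

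* a distribution with $\|x\|=1$ and $y\in\{\pm1\}$, and
* a bias-free ReLU network $f$ with one hidden layer and $\|W_1\|_F\|W_2\|_F\le1$,

such that, for the squared loss,
$$\mathbb E\,L(\mathcal A(S))-L(f)\ge\frac{c}{\sqrt{n\epsilon}\,\log^2(2n\epsilon)}.$$

**Proof sketch of Theorem 4.** Hide $k=O(\log n)$ blocks of $D\approx32n\epsilon$ signs. An input selects one sign from each block, and its label is their product. A network improves on the zero predictor by $\Omega(k^{-2}D^{-1/2})$. Privacy forces a typical block to be poorly reconstructed, which limits the learner's improvement to about $2^{-k}$. See Appendix C.

## 5 Other Norm Constraints

Here $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Write $\|A\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$.

**Corollary 1.** Fix an architecture (1) with widths at most $m$ and known activations satisfying $\sigma_l(0)=0$, and fix reference matrices $W_l^0$. Let $\mathcal F$ consist of the networks with $\|W_l\|_{\mathrm{op}}\le\kappa_l$ and $\|W_l-W^0_l\|_{2,1}\le b_l$. Put
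$$R=\|\mathcal X\|\prod_l\kappa_l,\qquad\Sigma=\max\Big\{1,\sum_l(b_l/\kappa_l)^{2/3}\Big\}.$$
For losses that are convex and $G$-Lipschitz on $[-R,R]$, an $(\epsilon,\delta)$-DP algorithm achieves excess risk $\tilde O\big(GR\,\Sigma^{3/2}\sqrt{\log(2m)/(n\epsilon)}\big)$.

Up to logarithms, this is the bound of [BFT17] with $n\epsilon$ in place of $n$.

**Corollary 2.** Let $2\le p<\infty$ and $1/p+1/q=1$. Consider linear predictors with $\|w\|_p\le1$ on features with $\|x\|_q\le1$. For losses that are convex and 1-Lipschitz on $[-1,1]$, an $(\epsilon,\delta)$-DP algorithm achieves excess risk $\tilde O\big((\log(2d)/(n\epsilon))^{1/p}\big)$, with constants depending on $p$.

Proposition 1 shows that the exponent is optimal. With public data, [UMB+24] obtain the exponent $1/(p+1)$. Both corollaries are proved in Appendix D.

## A Missing Proofs from Sections 2 and 3 (Private Chaining)

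### A.1 Proof of Lemma 1

Part 1 follows from additivity of divergence over products and the data processing inequality.

For part 2, take the pointwise median of $r=\lceil8\ln(1/\beta)\rceil$ independent copies. It is inaccurate only if at least half of the copies are. By Hoeffding's inequality this has probability at most $e^{-r/8}\le\beta$.

For part 3, Kraft's inequality gives a distribution on code words that assigns each word $w$ mass at least $2^{-|w|}$. Take its product with the law of the random variable. The actual joint law has divergence at most $\mathbb E|w|\ln2$ from this product. Now apply data processing. ∎

### A.2 Proof of Lemma 2

Let $\beta=2^{-J}/(4J)$. By Lemma 1, for each $j$ there is a $(2^{-j},\beta)$-sketch $g_j$ of size $O(J\Lambda4^j)$. Draw these independently and put $g_0=0$. Define
$$\Delta_j=\operatorname{clip}\big((g_j-g_{j-1})/a_j\big).$$
Let $\rho_j^*$ be the law of $\Delta_j$. Let $\pi_j$ be its law when the sketches are drawn from their priors. The divergence bound follows from Lemma 1(1).

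Fix $x$. With probability at least $1-J\beta$, we have $|g_j(x)-f(x)|\le2^{-j}$ for all $0\le j\le J$. On this event no clipping occurs, so $\sum_ja_j\Delta_j(x)=g_J(x)$. Off this event, the sum is within $4$ of $f(x)$. Hence $|F_{\boldsymbol\rho^*}(x)-f(x)|\le2^{-J}+4J\beta=2^{1-J}$. ∎

### A.3 Privacy

Condition on the levels $j_1,\dots,j_T$, which do not depend on the data. Given the earlier outputs, $q_t(g)$ has sensitivity $2/n$. So step $t$ is $(\epsilon_{j_t},0)$-DP.

If the algorithm does not stop at line 2, composition applies with $\rho=12J\bar\epsilon^2=\epsilon^2/(9\ln(1/\delta))$. The resulting privacy parameter is at most $\epsilon/6+2\epsilon/3\le\epsilon$. Averaging over the levels preserves DP.

Stopping is unlikely. Put $\zeta=\sum_{j=1}^J4^{-j}\in[1/4,1/3]$. The variable $V=\sum_t4^{j_t-J}$ is a sum of independent $[0,1]$-valued terms, with mean $J/\zeta\le4J$. Thus $\mathbb Ee^V\le e^{(e-1)4J}\le e^{7J}$, and
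$$\mathbb P[\text{stop}]=\mathbb P[V>24J]\le e^{-17J}.\tag{2}$$

### A.4 Utility Lemmas

In this subsection we analyze the run *without* the stopping rule, so each $j_t$ is independent of the past. Define
$$\lambda_j=\frac{4a_j}{n\epsilon_j}=\frac{12\cdot2^J4^{-j}}{n\bar\epsilon},\qquad\Psi(\boldsymbol\rho)=\sum_j\lambda_j\,\mathrm{KL}(\rho_j\|\pi_j).$$
The tuple in Lemma 2 satisfies $\Psi(\boldsymbol\rho^*)=O(J^2\Lambda2^J/(n\bar\epsilon))=O(\Gamma)$.

Let $\boldsymbol\rho_t=(\rho_{t,j})_j$, $\bar{\boldsymbol\rho}=\frac1T\sum_t\boldsymbol\rho_t$ and $\bar F=F_{\bar{\boldsymbol\rho}}$. Given $S$ and the past, $U_t(x)$ has mean $F_{\boldsymbol\rho_t}(x)$. Its second moment is at most $\sum_ja_j^2/p_j=9\zeta J\le3J$. Since $F_T=\frac1T\sum_tU_t$, orthogonality of martingale increments gives, for every $x$,
$$\mathbb E[F_T(x)-\bar F(x)\mid S]=0,\qquad\mathbb E[(F_T(x)-\bar F(x))^2\mid S]\le3J/T.\tag{3}$$
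These bounds apply in particular at the points of $S$. Write $L_\varphi$ and $\hat L_\varphi$ for the risks under the loss $\varphi$.

**Lemma 3.** If each $\varphi_y$ is convex and $H$-smooth, then for every fixed tuple $\boldsymbol\rho^*$,
$$\mathbb E\big[\hat L_\varphi(F_T)+\Psi(\bar{\boldsymbol\rho})\big]\le L_\varphi(F_{\boldsymbol\rho^*})+\Psi(\boldsymbol\rho^*)+15HJ^24^{-J}.$$

*Proof.* Put $F^*=F_{\boldsymbol\rho^*}$. Smoothness gives
$$\hat L_\varphi(F_t)\le\hat L_\varphi(F_{t-1})+\frac1tq_t(U_t-F_{t-1})+\frac H{2t^2}\cdot\frac1n\sum_i(U_t-F_{t-1})(x_i)^2.$$
The last average has expectation at most $12J$, because $F_{t-1}$ is zero or an average of earlier $U$'s. Convexity gives
$$q_t(F^*-F_{t-1})\le\hat L_\varphi(F^*)-\hat L_\varphi(F_{t-1}).$$
By the Gibbs variational principle, $\rho_{t,j}$ minimizes $a_j\mathbb E_\rho[q_t(g)]+\lambda_j\mathrm{KL}(\rho\|\pi_j)$ over $\rho$. Summing over $j$,
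$$q_t(F_{\boldsymbol\rho_t})+\Psi(\boldsymbol\rho_t)\le q_t(F^*)+\Psi(\boldsymbol\rho^*).$$
Since $\mathbb Eq_t(U_t)=\mathbb Eq_t(F_{\boldsymbol\rho_t})$, the three inequalities combine to give
$$t\,\mathbb E\hat L_\varphi(F_t)+\mathbb E\Psi(\boldsymbol\rho_t)\le(t-1)\,\mathbb E\hat L_\varphi(F_{t-1})+L_\varphi(F^*)+\Psi(\boldsymbol\rho^*)+6HJ/t.$$
Sum over $t$ and divide by $T$. Then use convexity of $\Psi$ and $1+\ln T\le2.5J$. ∎

**Lemma 4.** Let $\psi_{x,y}:\mathbb R\to\mathbb R$ be $c$-Lipschitz for every $(x,y)$, with associated risks $L_\psi$ and $\hat L_\psi$. Put $r=J\bar\epsilon\,2^{-J}$. Then
$$\mathbb E\big[L_\psi(\bar F)-\hat L_\psi(\bar F)\big]\le\mathbb E\Psi(\bar{\boldsymbol\rho})+\tfrac32c^2r.$$

*Proof.* Let $\varsigma_i$ be independent random signs. We use the contraction inequality with an offset [MZ03]. It states that, for any function $b$ and any $c$-Lipschitz functions $\psi_i$,
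$$\mathbb E\sup_\theta\Big\{b(\theta)+\sum_i\varsigma_i\psi_i(u_i(\theta))\Big\}\le\mathbb E\sup_\theta\Big\{b(\theta)+c\sum_i\varsigma_iu_i(\theta)\Big\}.$$
Symmetrization, this inequality, and the Gibbs variational principle give
$$\begin{aligned}\mathbb E\sup_{\boldsymbol\rho}\big\{L_\psi(F_{\boldsymbol\rho})-\hat L_\psi(F_{\boldsymbol\rho})-\Psi(\boldsymbol\rho)\big\}&\le\mathbb E\sup_{\boldsymbol\rho}\Big\{\frac{2c}n\sum_i\varsigma_iF_{\boldsymbol\rho}(x_i)-\Psi(\boldsymbol\rho)\Big\}\\&=\sum_j\lambda_j\,\mathbb E\ln\mathbb E_{g\sim\pi_j}\exp\Big(\frac{2ca_j}{n\lambda_j}\sum_i\varsigma_ig(x_i)\Big).\end{aligned}$$
By Jensen's inequality and Hoeffding's lemma, the last expression is at most
$$\sum_j\frac{2c^2a_j^2}{n\lambda_j}=\frac{c^2}2\sum_ja_j\epsilon_j=\tfrac32c^2r.\qquad∎$$

### A.5 Proof of Theorem 1

Privacy was proved in A.3. Note that $r\le\sqrt J\,\epsilon\,2^{-J}$.

**Part (a).** Extend the loss by $\bar\phi_y(z)=\phi_y(\operatorname{clip}z)+|z-\operatorname{clip}z|$. This function is convex and 1-Lipschitz on $\mathbb R$. Let $\mu=J2^{-J}$, and let $\varphi_y$ be the Moreau envelope
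$$\varphi_y(z)=\min_u\big\{\bar\phi_y(u)+(z-u)^2/(2\mu)\big\}.$$
It is convex, 1-Lipschitz and $(1/\mu)$-smooth, and $\bar\phi_y-\mu/2\le\varphi_y\le\bar\phi_y$.

Fix $f\in\mathcal F$ and take $\boldsymbol\rho^*$ from Lemma 2. We apply (3) to the population risk, then Lemma 4, then (3) to the empirical risk, and finally Lemma 3:
$$\begin{aligned}\mathbb EL(\operatorname{clip}F_T)&\le\mathbb EL_\varphi(\bar F)+\mu/2+\sqrt{3J/T}\\&\le\mathbb E\big[\hat L_\varphi(F_T)+\Psi(\bar{\boldsymbol\rho})\big]+\mu/2+2\sqrt{3J/T}+\tfrac32r\\&\le L_\varphi(F_{\boldsymbol\rho^*})+O(J2^{-J}+\Gamma).\end{aligned}$$
Moreover, $L_\varphi(F_{\boldsymbol\rho^*})\le L(f)+2^{1-J}$. The risks of two $[-1,1]$-valued predictors differ by at most $2$. By (2), the stopping rule therefore adds at most $2e^{-17J}$.

**Part (b).** Put $\nu(x,y)=\phi_y'(f^*(x))$ and
$$D_{x,y}(z)=\phi_y(z)-\phi_y(f^*(x))-\nu(x,y)(z-f^*(x)).$$
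This loss is non-negative, 1-smooth and 2-Lipschitz. Since $\mathbb E[\nu\mid x]=0$, we have $L_D(F)=L(F)-L(f^*)$ for bounded $F$.

A non-negative 1-smooth function satisfies $(D')^2\le2D$. Hence $D(z+v)\le2D(z)+v^2$, and (3) gives
$$\mathbb EL_D(F_T)\le2\,\mathbb EL_D(\bar F)+3J/T,\qquad\mathbb E\hat L_D(\bar F)\le2\,\mathbb E\hat L_D(F_T)+3J/T.\tag{4}$$
Next, the first identity in (3) and $\mathbb E[\nu f^*]=0$ give
$$\begin{aligned}2\,\mathbb E\hat L_D(F_T)&=2\,\mathbb E\hat L(F_T)-2L(f^*)-\mathbb E\,\frac2n\sum_i\nu(x_i,y_i)\bar F(x_i)\\&\le2\,\mathbb E\hat L(F_T)-2L(f^*)+\mathbb E\Psi(\bar{\boldsymbol\rho})+6r.\end{aligned}$$
The inequality is Lemma 4 for the loss $z\mapsto2\nu z$, whose population risk is zero. Applying Lemma 4 to $D$ as well, and using the second part of (4),
$$\mathbb EL_D(\bar F)\le2\Big(\mathbb E\big[\hat L(F_T)+\Psi(\bar{\boldsymbol\rho})\big]-L(f^*)\Big)+12r+3J/T.$$

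Take $\boldsymbol\rho^*$ from Lemma 2 for $f^*$. By smoothness, $L(F_{\boldsymbol\rho^*})-L(f^*)=L_D(F_{\boldsymbol\rho^*})\le2\cdot4^{-J}$. Lemma 3 and the first part of (4) now give
$$\mathbb EL_D(F_T)=O(J^24^{-J}+r+\Gamma).$$
Finally, $L_D\ge0$ and $L_D(0)\le1$, so the stopping rule adds at most $e^{-17J}$. ∎

## B Missing Proofs from Section 4.1 (Upper Bounds)

### B.1 Normalization

Call a network *normalized* if its domain is the unit ball, $\|W_l\|_F=1$ for all $l$, and $\sigma_{l,i}(0)=0$ for all $l,i$. Such a network has $\|h_l(x)\|\le1$.

Let $f\in\mathcal N_B$. We may assume that no $W_l$ is zero, because a constant function can be represented with a constant activation. Put $c_l=\|\mathcal X\|\prod_{k\le l}\|W_k\|_F$. The maps
$$x\mapsto\big(h_l(\|\mathcal X\|x)-h_l(0)\big)/c_l$$
are the layers of a normalized network. Its matrices are $W_l/\|W_l\|_F$, and its activations are
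$$z\mapsto\big(\sigma_l(c_lz+W_lh_{l-1}(0))-h_l(0)\big)/c_l.$$
We can append scalar identity layers, so the depth may be taken as large as we like.

From now on $h_l$ denotes the normalized layers, and $f$ denotes $x\mapsto f(\|\mathcal X\|x)/R$. Since $c_M\le R$, for every $K$ we have
$$|f(x)|\le1,\qquad|f(x)-f(x')|\le\|h_K(x)-h_K(x')\|.\tag{5}$$

### B.2 Bounded Depth

**Lemma 5.** Let $K\ge1$, $J\ge0$ and $0\le l\le K$. Consider all functions $x\mapsto\langle v,h_l(x)\rangle$, where $\|v\|\le1$ and $h_l$ is the $l$-th layer of a normalized network. This class has a $(10\cdot2^{-J},1/4)$-sketch of size $O(K^3(J+1)^34^J)$.

*Proof.* For $\tau$ uniform on $[0,1)$, the integer $\lfloor c+\tau\rfloor$ has mean $c$ and second moment at most $c^2+1/4$. All the $\tau$'s below are independent and uniform, and different layers use independent randomness.

By induction on $l$, we construct random functions $Z_{l,j}(v)$ for all $0\le j\le J$ and $\|v\|\le1$. At every fixed $x$ they will satisfy
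$$\mathbb E\big(Z_{l,j}(v)-\langle v,h_l\rangle\big)^2\le A_l^2\,4^{-j},\tag{6}$$
where $A_0=2$ and $A_l=(A_{l-1}+1/K)\sqrt{1+1/K}$. For $l\le K$ we have $A_l\le3\sqrt e<5$.

*Input layer.* Draw independent uniform vectors $\xi_1,\dots,\xi_{4^J}\in\{\pm1\}^d$. Define the rounded JL estimate
$$Z_{0,j}(v)(x)=4^{-j}\sum_{a\le4^j}\big\lfloor\langle v,\xi_a\rangle+\tau_a\big\rfloor\,\langle\xi_a,x\rangle.$$
Each summand has mean $\langle v,x\rangle$ and second moment at most $3+1/4$. This proves (6) for $l=0$.

*Layer $l\ge1$.* Write the rows of $W_l$ as $r_iu_i$ with $\|u_i\|=1$, so that $\sum_ir_i^2=1$. Neurons with $r_i=0$ output zero and are omitted. Put
$$\psi_i(z)=\sigma_{l,i}(r_iz)/r_i,\qquad z_i=\langle u_i,h_{l-1}(x)\rangle\in[-1,1].$$
Then $\psi_i$ is 1-Lipschitz, $\psi_i(0)=0$, and $\langle v,h_l(x)\rangle=\sum_iv_ir_i\psi_i(z_i)$.

For $0\le m\le J$, let $\eta=2^{-m}/K$. Define $\psi_{i,m}(z)$ by moving $z$ to the nearest point of $\eta\mathbb Z\cap[-1,1]$, applying $\psi_i$, and rounding to the nearest multiple of $\eta$. Then $|\psi_{i,m}(z)-\psi_i(\operatorname{clip}z)|\le\eta$. Consecutive table values differ by at most $2\eta$, so the table takes $O(K2^m)$ bits. For every neuron $i$, put
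$$Y_{i,m}=\psi_{i,m}\big(Z_{l-1,m}(u_i)\big),\qquad Y_{i,-1}=0.$$

Let $k=12K(J+1)$. For each $m$, draw a pool of $k4^{J-m}$ slots $(i_{m,a},\tau_{m,a})$, where $\mathbb P[i_{m,a}=i]=r_i^2$. All slots are independent, and the same pools are used for every $v$ and $j$. Define
$$Z_{l,j}(v)=\sum_{m=0}^j\frac1{k4^{j-m}}\sum_{a\le k4^{j-m}}\Big\lfloor\frac{v_{i_{m,a}}}{r_{i_{m,a}}}+\tau_{m,a}\Big\rfloor\,\big(Y_{i_{m,a},m}-Y_{i_{m,a},m-1}\big).$$

*Error.* Put $A=A_{l-1}+1/K$. The induction hypothesis and $|\psi_i(z_i)|\le1$ give
$$\mathbb E\big(Y_{i,m}-\psi_i(z_i)\big)^2\le A^24^{-m}\quad\text{for all }-1\le m\le J.$$
Consequently $\mathbb E(Y_{i,m}-Y_{i,m-1})^2\le9A^24^{-m}$.

Condition on the randomness of the lower layers. The conditional mean of $Z_{l,j}(v)$ telescopes to $\sum_iv_ir_iY_{i,j}$. By Cauchy–Schwarz, the squared conditional bias is at most $\sum_ir_i^2(Y_{i,j}-\psi_i(z_i))^2$. Its expectation is at most $A^24^{-j}$. The conditional variance is at most
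$$\sum_{m=0}^j\frac1{k4^{j-m}}\sum_i\Big(v_i^2+\frac{r_i^2}4\Big)(Y_{i,m}-Y_{i,m-1})^2.$$
Its expectation is at most $\frac{45(J+1)}{4k}A^24^{-j}\le A^24^{-j}/K$. Adding the two bounds proves (6).

By Chebyshev's inequality, $Z_{l,J}(v)$ has error at most $10\cdot2^{-J}$ with probability at least $3/4$.

*Size.* The law of the vectors $\xi_a$ does not depend on the network. Given these vectors, the following message determines $Z_{l,J}(v)$.

* It lists the integer coefficients of $Z_{l,J}(v)$.
* For every layer $1\le l'\le l$ and every slot in pool $m$ of that layer, holding neuron $i$, it lists the tables of $\psi_{i,m}$ and $\psi_{i,m-1}$. It also lists the integer coefficients of $Z_{l'-1,m}(u_i)$ and $Z_{l'-1,m-1}(u_i)$. Items with index $-1$ are omitted.

The decoder computes $Y_{i,m}-Y_{i,m-1}$ for each slot, one layer at a time. Coefficients refer to slots by position, so no neuron index is ever sent.

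An estimate of level $m$ has $O(k4^m)$ coefficients. Given the vector being estimated, each coefficient has second moment at most $5/4$. A signed unary code therefore uses $O(1)$ expected bits per coefficient, and a slot in pool $m$ costs $O(k4^m)$ expected bits. The total is
$$O\Big(K\sum_{m=0}^Jk4^{J-m}\cdot k4^m\Big)=O\big(K^3(J+1)^34^J\big).$$
The format of the message depends only on $K$, $J$ and $l$, so the code is prefix-free. Lemma 1(3) completes the proof. ∎

### B.3 Proof of Theorem 3

**Lemma 6.** Let $\|W\|_F\le1$, and let $v$ be a top right singular vector of $W$. Then for every $u$,
$$\|Wu\|\le\max\big\{|\langle v,u\rangle|,\ \|u\|/\sqrt2\big\}.$$

*Proof.* Let $s_1\ge s_2$ be the two largest singular values, with $s_2=0$ if there is only one. Put $t=\langle v,u\rangle$. Then
$$\|Wu\|^2\le s_1^2t^2+s_2^2(\|u\|^2-t^2)=(s_1^2-s_2^2)\,t^2+2s_2^2\cdot\frac{\|u\|^2}2.$$
The two coefficients are non-negative and sum to $s_1^2+s_2^2\le1$. ∎

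Let $K=\lceil2\log_2(4/s)\rceil$ and $D_l=2\cdot2^{-l/2}$, so that $D_K\le s/2$. For $0\le l<K$, let $v_l$ be a top right singular vector of $W_{l+1}$, and put $t_l(x)=\langle v_l,h_l(x)\rangle$.

*The tree.* For binary strings $\omega$ of length $l\le K$, we construct sets $C_\omega$ with $\operatorname{diam}h_l(C_\omega)\le D_l$. The root set is the unit ball.

Given a nonempty $C_\omega$ with $l<K$, the values of $t_l$ on it span an interval of length at most $D_l$. Choose a multiple $c_\omega$ of $D_l/10$ within $D_l/20$ of its midpoint. Define the overlapping children
$$C_{\omega0}=\{x\in C_\omega:t_l(x)\le c_\omega+D_l/10\},\qquad C_{\omega1}=\{x\in C_\omega:t_l(x)\ge c_\omega-D_l/10\}.$$
On each child, $t_l$ varies by at most $0.65D_l<D_l/\sqrt2$. Apply Lemma 6 to $u=h_l(x)-h_l(x')$, and use that the activations are 1-Lipschitz. Each child then has diameter at most $D_l/\sqrt2=D_{l+1}$ at layer $l+1$.

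By (5), $f$ varies by at most $D_K$ on each leaf set. At each leaf, store a multiple of $D_K$ that is within $2D_K\le s$ of all values of $f$ there. Empty sets receive the threshold or value $0$. The thresholds and leaf values take $O(K2^K)$ bits in total.

*The sketch.* Independently for each $l<K$, sketch $t_l$ by a function $\hat t_l$ with accuracy $D_l/10$ and failure probability $2^{-(K-l)}/4$. Use Lemma 5 with $J=\lceil\log_2(100/D_l)\rceil$, and then Lemma 1(2). This has size $O\big((K-l+1)K^62^l\big)$.

To evaluate the sketch at $x$, descend the tree. From $\omega$, move to $\omega0$ if $\hat t_l(x)\le c_\omega$, and to $\omega1$ otherwise. Output the value at the leaf.

With probability at least $3/4$, all $K$ estimates are accurate at $x$. In that case $x$ belongs to every set on its path, so the output is within $s$ of $f(x)$. By Lemma 1, the total size is
$$O\Big(K2^K+K^6\sum_{l<K}(K-l+1)2^l\Big)=O(K^62^K)=O\big(s^{-2}\log^6(2/s)\big).\qquad∎$$

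### B.4 Proof of Theorem 2

Divide predictions by $R$. Divide the loss by $GR$ in part (a), and by $GR+HR^2$ in part (b). By Theorem 3, Assumption 1 holds for every $J$ with $\Lambda=O(J^6)$. If a choice below gives $J<1$, the claimed bound is at least a constant, and we output zero.

**Part (a).** Put $N=n\epsilon/\sqrt{\ln(1/\delta)}$ and $\ell=\ln(e+N)$. Let $J$ be the largest integer with $2^J\le\sqrt N/\ell^4$. Theorem 1(a) gives excess risk
$$O\big(J2^{-J}+J^{17/2}2^J/N\big)=O\big(\ell^5/\sqrt N\big).$$

**Part (b).** Run the algorithm with the smaller privacy parameter $\epsilon'=\min\{\epsilon,n^{-1/4}\}$. Put $N=n\epsilon'/\sqrt{\ln(1/\delta)}$, and let $J$ be the largest integer with $2^J\le N^{1/3}$. Theorem 1(b) gives excess risk
$$\tilde O\big((n\epsilon')^{-2/3}+\epsilon'(n\epsilon')^{-1/3}\big)=\tilde O\big((n\epsilon)^{-2/3}+n^{-1/2}\big).$$

For the squared loss, replace $(z-y)^2$ outside $[-R,R]$ by its tangent lines at $\pm R$. The new loss is convex, $4R$-Lipschitz and 2-smooth. It agrees with the squared loss on $\mathcal N_B$, and the problem remains well specified. Since $|y|\le R$, the new loss at $z$ is at least the squared loss at the projection of $z$ onto $[-R,R]$. So it suffices to project the output. ∎

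## C Missing Proofs from Section 4.2 (Lower Bounds)

### C.1 Proof of Proposition 1

Let $x$ be uniform on $\{e_1,\dots,e_k\}$ and $\theta$ uniform on $\{\pm1\}^k$. Put $b=k^{-1/p}$ and $w=b\theta$. In part 1, set $y=\langle w,x\rangle$. In part 2, take $p=2$ and let $y\in\{\pm1\}$ have conditional mean $\langle w,x\rangle$. The excess risk of a function $h$ is
$$\frac1k\sum_i|h(e_i)-b\theta_i|^r,$$
with $r=1$ in part 1 and $r=2$ in part 2.

Suppose that flipping any one $\theta_i$ changes the law of the output by at most $1/2$ in total variation. Then $\theta_ih(e_i)\le0$ with probability at least $1/4$, so the expected excess risk is at least $b^r/4$.

Replacing one example changes the law of the output by at most $\epsilon+\delta\le2\epsilon$. Flipping $\theta_i$ changes the law of an example by $1/k$ in part 1, and by $b/k$ in part 2. By coupling the samples, the supposition holds for $k=\lceil4n\epsilon\rceil$ in part 1 and for $k=\lceil(4n\epsilon)^{2/3}\rceil$ in part 2.

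In part 2 it also holds for $k=\lceil4\sqrt n\rceil$, by Pinsker's inequality. Indeed, the two samples have divergence $\frac nkb\ln\frac{1+b}{1-b}\le3n/k^2$. ∎

### C.2 Proof of Theorem 4

Let $D=\lceil32n\epsilon\rceil\ge32$ and $k=\lceil4\log_2D\rceil$. We use $kD$ coordinates, arranged in $k$ blocks of size $D$. Let $\theta\in\{\pm1\}^{k\times D}$ be uniform. To draw an example, choose $(i_1,\dots,i_k)\in[D]^k$ uniformly and set
$$x=\frac1{\sqrt k}\sum_{b=1}^ke_{b,i_b},\qquad y=\chi_\theta(x):=\prod_{b=1}^k\theta_{b,i_b}.$$

*A good network.* Let $t(x)$ be the number of blocks with $\theta_{b,i_b}=-1$. For integers $0\le t\le k$,
$$(-1)^t=1-2t_++4\sum_{m=1}^{k-1}(-1)^{m+1}(t-m)_+.$$
On the support, $t(x)-m$ is the inner product of $x$ with the vector whose entries are $\sqrt k\,\mathbf 1[\theta_{b,i}=-1]-m/\sqrt k$. The constant $1$ is the inner product of $x$ with the vector whose entries are all $1/\sqrt k$. Each of these vectors has norm at most $k\sqrt D$.

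Thus $\chi_\theta$ is computed by $k+1$ bias-free ReLU units, and the product of the Frobenius norms is at most $4(k+1)k\sqrt D\le8k^2\sqrt D$. Put $a=1/(8k^2\sqrt D)$. Scaling the output weights by $a$ gives a network $f_\theta$ with norm product at most $1$ and
$$L(f_\theta)=(1-a)^2\le1-a.\tag{7}$$

*Reduction to reconstruction.* Let $h=\mathcal A(S)$ and $\mu_h(x)=\mathbb E[\chi_\theta(x)\mid h]$. Draw $\theta'$ from the posterior law of $\theta$ given $h$. This is a fixed post-processing, so the map $S\mapsto\theta'$ is $(\epsilon,\delta)$-DP. Given $h$, the variables $\theta$ and $\theta'$ are i.i.d. Therefore
$$\mathbb EL(h)\ge1-\mathbb E\mu_h(x)^2=1-\mathbb E\prod_{b=1}^k\frac{\langle\theta_b,\theta_b'\rangle}D.$$
Let $E$ be the event that $\sum_b|\langle\theta_b,\theta_b'\rangle|>kD/2$. Off $E$, the product is at most $2^{-k}$ by the AM–GM inequality. Hence
$$\mathbb EL(h)\ge1-2^{-k}-\mathbb P[E].\tag{8}$$

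*Bounding $\mathbb P[E]$.* Condition on the features of $S$, which are independent of $\theta$. Index the coordinates of $\theta$ by $u=1,\dots,kD$, and let $m_u$ be the number of examples that use coordinate $u$. Then $\sum_um_u=nk$, and flipping $\theta_u$ changes $m_u$ labels.

Let $P_u$ be the law of $\theta'$ given $\theta_1,\dots,\theta_u$. Let $P_u'$ be the same law with $\theta_u$ flipped. Then $P_{u-1}=(P_u+P_u')/2$. Group privacy, averaged over the later coordinates, gives
$$P_u(A)\le e^{m_u\epsilon}P_u'(A)+m_ue^{m_u\epsilon}\delta\qquad\text{for every set }A.$$
Apply this to $A_u=\{o:P_u(o)>e^{m_u\epsilon+1/32}P_u'(o)\}$. We obtain $P_u(A_u)\le e^{-1/32}P_u(A_u)+m_ue^{m_u\epsilon}\delta$, and so
$$P_u(A_u)\le33\,m_ue^{m_u\epsilon}\delta.$$

If $\theta'$ lies in none of the sets $A_u$, then
$$\frac{P_{kD}(\theta')}{P_0(\theta')}=\prod_u\frac{P_u(\theta')}{P_{u-1}(\theta')}\le e^{\epsilon nk+kD/32}\le e^{kD/16}.$$
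The left side is the ratio of the joint law of $(\theta,\theta')$ to the product of its marginals. Under that product law, $E$ has probability at most $2^ke^{-kD/8}$. This follows from Hoeffding's inequality and a union bound over the signs of the $k$ inner products.

Finally, average over the features. Since $m_u\sim\mathrm{Bin}(n,1/D)$,
$$\mathbb E[m_ue^{m_u\epsilon}]=\frac nD\,e^\epsilon\Big(1+\frac{e^\epsilon-1}D\Big)^{n-1}\le\frac nD\,e^{1+1/16}\le\frac{3n}D.$$
Using $D\ge32$, we conclude that
$$\mathbb P[E]\le2^ke^{-kD/16}+99nk\delta\le2^{-k}+99nk\delta.\tag{9}$$

*Conclusion.* Our choice of $k$ gives $2^k\ge D^4\ge64k^2\sqrt D$, so $2\cdot2^{-k}\le a/4$. Also $D\le33n$ and $\delta\le n^{-2}$, so $99nk\delta\le a/4$ once $n\ge n_0$. Combining (7), (8) and (9),
$$\mathbb E[L(h)-L(f_\theta)]\ge a/2.$$
Some fixed $\theta$ therefore satisfies the theorem. ∎

## D Missing Proofs from Section 5 (Other Norm Constraints)

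Put $N=n\epsilon/\sqrt{\ln(1/\delta)}$. As in B.4, we output zero whenever the choice of $J$ below would be less than $1$.

### D.1 Proof of Corollary 1

We use Maurey's sampling argument layer by layer, as in [BFT17], with Gaussian noise in place of a cover. Fix $s\in(0,1]$, and put $\gamma_l=b_l/\kappa_l$ and $Q=8\Sigma^2/s^2$.

If $Q\gamma_l^{2/3}<1$, set $\hat W_l=W_l^0$ and $k_l=0$. Otherwise let $k_l=\lceil Q\gamma_l^{2/3}\rceil$. Write $A=W_l-W_l^0$, with rows $A_i$. Draw $k_l$ independent pairs $(i,z)$ with
$$\mathbb P[i]=\frac{\|A_i\|}{\|A\|_{2,1}},\qquad z\mid i\sim\mathcal N\Big(\frac{\|A\|_{2,1}}{b_l}\cdot\frac{A_i}{\|A_i\|},\,I\Big).$$
If $A=0$, use a uniform $i$ and a standard Gaussian $z$. Set $\hat W_l=W_l^0+\frac{b_l}{k_l}\sum e_iz^\top$, where the sum is over the pairs.

Each pair has divergence at most $\ln m+1/2$ from the product of the uniform and standard Gaussian laws. The estimate $\hat W_l$ is unbiased, and $\mathbb E\|(\hat W_l-W_l)h\|^2\le2b_l^2\|h\|^2/k_l$ for fixed $h$. When $k_l=0$, we instead have $\|(\hat W_l-W_l)h\|\le b_l\|h\|$. In both cases,
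$$\big(\mathbb E\|(\hat W_l-W_l)h\|^2\big)^{1/2}\le\kappa_l\gamma_l^{2/3}\sqrt{2/Q}\,\|h\|.$$

Run the network with the independent matrices $\hat W_l$, projecting layer $l$ onto the ball of radius $\|\mathcal X\|\prod_{k\le l}\kappa_k$. The true layer lies in this ball, so
$$\|\hat h_l-h_l\|\le\kappa_l\|\hat h_{l-1}-h_{l-1}\|+\|(\hat W_l-W_l)\hat h_{l-1}\|.$$
By Minkowski's inequality, the root-mean-square output error is at most $R\Sigma\sqrt{2/Q}=Rs/2$. Moreover $\sum_lk_l\le2Q\Sigma$.

By Chebyshev's inequality, Assumption 1 holds for $\mathcal F/R$, for every $J$, with $\Lambda=O(\Sigma^3\log(2m))$. Apply Theorem 1(a) with the largest $J$ such that $2^J\le\sqrt{N/\Lambda}$. ∎

### D.2 Proof of Corollary 2

We use the coordinate sampling idea of [ABF23]. Add a coordinate on which all features vanish, so that we may assume $\|w\|_p=1$. Draw $i$ with probability $|w_i|^p$. Let $c$ be an unbiased rounding of $\operatorname{sign}(w_i)|w_i|^{1-p}$ to an adjacent integer, so that $|c|\le2|w_i|^{1-p}$. Since $(p-1)q=p$,
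$$\mathbb E[cx_i]=\langle w,x\rangle,\qquad\mathbb E|cx_i|^q\le2^q.$$

For independent centered variables and $1\le q\le2$, the inequality of [BE65] states that $\mathbb E|\sum_aY_a|^q\le2\sum_a\mathbb E|Y_a|^q$. So an average of $k$ independent copies of $cx_i$ has $L_q$ error at most $8k^{-1/p}$. By Markov's inequality, $k=\lceil(32/s)^p\rceil$ copies give accuracy $s$ with probability at least $3/4$.

Each pair $(i,c)$ can be encoded in $O(\log(2d))$ expected bits, because
$$\mathbb E\ln|c|\le\ln2+\sum_i|w_i|^p\ln|w_i|^{-p}\le\ln2+\ln(d+1).$$
Hence Assumption 1 holds with $\Lambda=O_p(2^{J(p-2)}\log(2d))$. Apply Theorem 1(a) with the largest $J$ such that $2^J\le(N/\log(2d))^{1/p}$. ∎
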